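# Gibbs state tomography at the cost of one correlation volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many copies of an $n$-qubit Gibbs state on a $D$-dimensional lattice are needed to learn it to error $\varepsilon n$ in the quantum Wasserstein distance, and hence to learn all of its Lipschitz observables at once. Onorati, Rouzé, Stilck França and Watson showed that $\operatorname{polylog}(n)\,\varepsilon^{-2}$ copies suffice for commuting or high-temperature models with exponentially decaying correlations. They asked whether their bound is sharp and whether the decay is needed.

We show that at every fixed temperature, for non-commuting families with correlation length $\xi$, it suffices to measure $\mathcal O(\xi^D\log^{2D}(\xi)\,\varepsilon^{-2})$ copies, one at a time. This is independent of $n$, and quadratically smaller in the correlation volume $\xi^D$ than the bound obtained from current Hamiltonian learning algorithms. For correlations decaying as any summable power law, $\mathcal O(\varepsilon^{-2})$ copies suffice.

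We also show that the dependence on $\xi$ and $\varepsilon$ is optimal, up to powers of $\log\xi$, in every dimension $D\ge2$. Without decay of correlations, $\Omega(n\varepsilon^{-2})$ copies can be necessary for $D\ge3$, as many as for tomography in trace distance.

## I. Introduction

The thermal state of a local Hamiltonian on $n$ qubits has $\mathcal O(n)$ parameters, yet learning it in trace distance takes a number of copies that grows linearly with $n$. Many physical questions concern only extensive quantities, such as energies, magnetisations and entropies, and tolerate an error $\varepsilon n$. The quantum Wasserstein distance $W_1$ [DMTL21] controls such quantities simultaneously, and learning in this distance can be exponentially cheaper [RS24].

**Tomography from decay of correlations.** The first main theorem of [ORSW23] ties this saving to exponential decay of correlations. It gives an algorithm using $\operatorname{polylog}(n)\,\varepsilon^{-2}$ copies for commuting or high-temperature models, and one using $\operatorname{polylog}(n)\,\varepsilon^{-4}$ copies under uniform clustering and Markov conditions. Its main tool is the continuity bound
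$$W_1(\sigma(x),\sigma(y))\le \mathcal O\big((\xi\log n)^D\big)\,\|x-y\|_1 \tag{I.1}$$
for the Gibbs states with couplings $x$ and $y$. Hamiltonian learning is now available at all temperatures [CAN25, Yan26, JW26]. Inserting the best of these guarantees in (I.1) gives $\mathcal O((\xi\log n)^{2D}\varepsilon^{-2})$ copies.

**The role of the correlation volume.** In this work we show that the true cost is $\xi^D\varepsilon^{-2}$, up to powers of $\log\xi$. A bound like (I.1) allows the errors on the $\xi^D$ couplings in a correlation volume to add up coherently. We construct estimates of the couplings whose errors are nearly centred and nearly uncorrelated, together with a continuity bound that profits from the resulting cancellations. We then give classical lattice models on which no algorithm can do better by more than logarithmic factors in $\xi$.

## II. Summary of main results

We place a qubit on each site of $\Lambda=[-L,L]^D\cap\mathbb Z^D$, so that $n=(2L+1)^D$, and measure distances in the $\ell_\infty$ norm. Let $P_1,\dots,P_m$ be known, distinct, non-identity Pauli strings whose supports have diameter at most $r_0$. They need not commute. For a known inverse temperature $\beta>0$, set
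$$H(x)=\sum_{j=1}^m x_jP_j,\qquad \sigma(x)=\frac{e^{-\beta H(x)}}{\operatorname{tr}e^{-\beta H(x)}} .$$
The unknown vector $x$ lies in a known box $\Phi=\prod_jI_j$, where the $I_j\subset[-1,1]$ are closed intervals. The box need not contain the origin. Intervals may be single points, which accounts for a fixed background Hamiltonian.

### A. Optimal tomography of Gibbs states

#### 1. Preliminaries on Lipschitz observables and correlations

**Definition II.1** ([DMTL21]). The Lipschitz constant of an observable $O$ and the Wasserstein distance between two states are
$$\|O\|_{\rm Lip}=2\max_{u\in\Lambda}\min_{O_{u^c}}\|O-O_{u^c}\otimes I_u\|,\qquad W_1(\rho,\sigma)=\sup_{\|O\|_{\rm Lip}\le1}\operatorname{tr}[O(\rho-\sigma)].$$

We write $\operatorname{Cov}_\sigma(X,Y)=\frac12\operatorname{tr}[\sigma\{X,Y\}]-\operatorname{tr}[\sigma X]\operatorname{tr}[\sigma Y]$.

**Condition II.2** (Decay of correlations with profile $f$). For all $x\in\Phi$ and all observables $X_A,X_B$ supported on disjoint regions $A,B$,
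$$|\operatorname{Cov}_{\sigma(x)}(X_A,X_B)|\le C_0\min\{|A|,|B|\}\,\|X_A\|\,\|X_B\|\,f(\operatorname{dist}(A,B)).$$
If $f(r)=e^{-r/\xi}$ with $\xi\ge2$, we say that the family has *correlation length* $\xi$.

The condition is imposed on the whole box. This is also what the proof of (I.1) uses, since it integrates along the segment from the unknown parameter to its estimate.

#### 2. Gibbs state tomography

**Theorem II.3** (Tomography from one correlation volume). *Let $\beta>0$ be arbitrary and suppose that the family has correlation length $\xi$. For all $\varepsilon,\delta\in(0,\frac12)$ there is an algorithm that measures*
$$N=\mathcal O\Big(\min\{n,\ \xi^D\log^{2D}\xi\}\ \varepsilon^{-2}\log\delta^{-1}\Big)$$
*copies of $\sigma(x)$, one at a time, and outputs $\hat x\in\Phi$ such that $W_1(\sigma(x),\sigma(\hat x))\le\varepsilon n$ with probability at least $1-\delta$. The implied constant depends only on $\beta,D,r_0$ and $C_0$.*

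**Proof ideas.** From the KMS condition we build quasi-local observables $Y_j(y)$, depending on a guess $y$, whose expectation in $\sigma(x)$ approximates $x_j-y_j$. At $y=x$ they decorrelate on a length that does not depend on $\xi$. Measuring them iteratively produces a vector $T$ such that $T-x$ is a martingale with nearly uncorrelated coordinates, plus a remainder of order $1/N$ per coordinate. On a block of side about $\xi$, such a perturbation changes the log-partition function by about $\xi^D/N$ on average.

The vector $T$ may leave $\Phi$, where nothing is known about correlations, and clipping it back would reintroduce a coherent bias. We instead project it onto $\Phi$ using a convex function made of second differences of local log-partition functions. The same function controls $W_1$ (Proposition B.3). The proof is completed in Appendix C.4.

Independence of $n$ holds under a much weaker hypothesis, and for a simpler algorithm.

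**Theorem II.4** (Summable correlations). *Let $\beta>0$ and suppose that Condition II.2 holds with $f(r)=(1+r)^{-p}$ for some $p>D$. Then the guarantee of Theorem II.3 is achieved with local Pauli measurements on $\mathcal O(\varepsilon^{-2}\log\delta^{-1})$ copies. The implied constant depends only on $\beta,D,r_0,C_0$ and $p$.*

**Remark II.5.** Suppose that decay is known only within a constant $\ell_\infty$ distance of the unknown $x$. The algorithm of [CAN25] then locates a suitable box $\Phi$ from $\mathcal O(\log(n/\delta))$ additional copies.

### B. The correlation volume is necessary

**Theorem II.6** (Lower bound). *Let $D\ge2$. There are positive constants $\beta_0,\xi_0,\varepsilon_0,c$, depending only on $D$, such that the following holds for $\beta\ge\beta_0$ and $\xi,L\ge\xi_0$. There is a family of $Z$-strings, with $r_0=3$ and $\Phi=[-1,1]^m$, that has correlation length $\xi$ with $C_0=e$ and has the following property.*

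*Let $\varepsilon\le\varepsilon_0$. Suppose that an algorithm performs any joint measurement on $N$ copies of $\sigma(x)$ and, for every $x\in\Phi$, outputs with probability at least $2/3$ the description of a state within $W_1$ distance $\varepsilon n$ of $\sigma(x)$. Then, with $\mathsf V=\min\{n,\xi^D\}$,*
$$N\ge c\,\frac{\mathsf V}{\varepsilon^2}\quad(D\ge3),\qquad\qquad N\ge c\,\frac{\mathsf V}{\varepsilon^2\log^2\mathsf V}\quad(D=2).$$

Taking $\xi=2L+1$ shows that no polylogarithmic algorithm exists for general lattice Gibbs states, even classical ones at constant temperature.

**Proof ideas.** Inside a cube of side about $\xi$ we couple low-temperature Ising slabs so that their signs form a word of a Reed–Muller code. Distinct words differ on a constant fraction of the cube. Very weak local terms, about $\xi^D$ of them, then change the weights of the words in independent ways, and a learner has to recover these weights. See Appendix D.

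## III. Comparison to previous work

### A. Classical literature

Minimax rates for Ising models in total variation were found in [DMR20], and parameter estimation from very few samples was studied in [DDDK21]. Learning in transportation distance at high temperature appears in [MMS21]. Our observables $Y_j$ are quantum relatives of the interaction screening statistics of [VMLC16]. We are not aware of an earlier determination of the dependence on $\xi$, even for classical lattice models.

### B. Previous work on many-body quantum state tomography

The table lists copy complexities at fixed $\beta$ and $\delta$ under Condition II.2.

| Method | Scope | Copies |
|---|---|---|
| [ORSW23] | commuting or high temperature | $\xi^{2D}\operatorname{polylog}(n)\,\varepsilon^{-2}$ |
| (I.1) with [CAN25, Yan26] | every $\beta$ | $\xi^{2D}\operatorname{polylog}(n/\varepsilon)\,\varepsilon^{-2}$ |
| (I.1) with [JW26] | every $\beta$ | $\xi^{2D}\log^{2D}(n)\,\varepsilon^{-2}$ |
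| Theorem II.3 | every $\beta$ | $\xi^{D}\log^{2D}(\xi)\,\varepsilon^{-2}$ |

A second route, taken in [RS24] and in the $\varepsilon^{-4}$ result of [ORSW23], goes through transportation cost inequalities. Its hypotheses concern a single Hamiltonian and its restrictions to subregions, and we do not claim to subsume them. The protocol of [DKP23] applies to all states, but in a weaker, local version of $W_1$.

### C. Previous work on Hamiltonian learning

After [AAKS21] and the high-temperature algorithm of [HKT24], near-optimal recovery of the couplings was obtained at all temperatures [CAN25, Ber26, Yan26], and optimal recovery for chains [KG26]. Ji and Wang [JW26] proved that the log-partition function is strongly convex uniformly in the volume. These results bound the size of the error on the couplings. Theorem II.3 also requires control of its bias and its covariance.

We borrow several ideas from these works. Filtered KMS identities come from [CAN25]. A filter wide enough to preserve local commutators, and a projected stochastic iteration, are used in [Yan26]. Decorrelation by an integration by parts, without any clustering assumption, is used in [JW26]. Theorem II.4 is a short consequence of [JW26] and of a telescoping argument of a kind familiar in the study of $W_1$ (see e.g. [RS26]). The main new ingredients here are Proposition B.3, Proposition C.3 and the construction of Appendix D.

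## IV. Discussion and conclusions

**Sharpness.** Theorems II.3 and II.6 determine the worst-case cost of Wasserstein tomography up to powers of $\log\xi$. Together with Theorem II.4, they also answer the question of [ORSW23] about exponential decay: it can be weakened to a summable power law, but it cannot be dropped. Our hard instances have many coexisting phases, and they do not determine the cost at any particular critical point.

**Open problems.** We have counted copies only. Our post-processing evaluates partition functions, and we make no claim about its running time. We have also not optimised the dependence on $\beta$. It would be interesting to remove the factors of $\log\xi$, and to decide whether decay of correlations at the single point $x$ is enough for the same bound.

## References

- [AAKS21] A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar, *Sample-efficient learning of interacting quantum systems*, Nat. Phys. 17 (2021).
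- [AW02] R. Ahlswede, A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inf. Theory 48 (2002).
- [Ber26] T. Bergamaschi, *The stationarity test: a framework for learning quantum many-body systems from their thermal states*, arXiv:2610.01074.
- [CAN25] C.-F. Chen, A. Anshu, Q. T. Nguyen, *Learning quantum Gibbs states locally and efficiently*, arXiv:2504.02706.
- [DDDK21] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros, *Learning Ising models from one or multiple samples*, STOC 2021.
- [DKP23] G. De Palma, T. Klein, D. Pastorello, *Classical shadows meet quantum optimal mass transport*, arXiv:2309.08426.
- [DMR20] L. Devroye, A. Mehrabian, T. Reddad, *The minimax learning rates of normal and Ising undirected graphical models*, Electron. J. Stat. 14 (2020).
- [DMTL21] G. De Palma, M. Marvian, D. Trevisan, S. Lloyd, *The quantum Wasserstein distance of order 1*, IEEE Trans. Inf. Theory 67 (2021).
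- [ES88] R. G. Edwards, A. D. Sokal, Phys. Rev. D 38, 2009 (1988).
- [Has07] M. B. Hastings, *Quantum belief propagation*, Phys. Rev. B 76, 201102 (2007).
- [HKT24] J. Haah, R. Kothari, E. Tang, Nat. Phys. 20, 1027 (2024).
- [JW26] Z. Ji, W. Wang, *Volume-independent strong convexity of quantum log-partition functions*, arXiv:2612.44463.
- [KG26] L. Kim, L. P. García-Pintos, *Optimal learning of quantum spin chains at any temperature*, arXiv:2612.29316.
- [Led01] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS (2001).
- [LR72] E. H. Lieb, D. W. Robinson, Commun. Math. Phys. 28, 251 (1972).
- [MMS21] A. Moitra, E. Mossel, C. Sandon, *Learning to sample from censored Markov random fields*, arXiv:2101.06178.
- [ORSW23] E. Onorati, C. Rouzé, D. Stilck França, J. D. Watson, *Efficient learning of ground & thermal states within phases of matter*, arXiv:2301.12946; Nat. Commun. 15, 7755 (2024).
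- [RG15] C.-H. Rhee, P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015).
- [RS24] C. Rouzé, D. Stilck França, *Learning quantum many-body systems from a few copies*, Quantum 8, 1319 (2024).
- [RS26] C. Rouzé, D. Stilck França, *Rapid mixing of Gibbs samplers via quantum Dobrushin–Shlosman conditions*, arXiv:2610.03578.
- [Tim13] Á. Timár, *Boundary-connectivity via graph theory*, Proc. Amer. Math. Soc. 141 (2013).
- [VMLC16] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov, *Interaction screening: efficient and sample-optimal learning of Ising models*, NeurIPS 2016.
- [Yan26] T.-H. Yang, *Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test*, arXiv:2611.01520.

# Supplemental Material

## Appendix A: Preliminaries

Constants $C,c>0$ may change from line to line. In Appendices A–C they depend only on $\beta,D,r_0,C_0$, and on $p$ in the proof of Theorem II.4. In particular, they never depend on $\xi$ or $n$.

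Fix a site $p_j\in\operatorname{supp}P_j$ for each $j$, and say that the index $j$ lies in a region if $p_j$ does. Each site carries at most $C$ indices, so $m\le Cn$. Put $d(j,k)=\operatorname{dist}(p_j,p_k)$, and let $S_j(r)$ be the ball of radius $r$ around $p_j$. For $z\in\mathbb R^m$ and a region $B$, the vector $z_B$ is $z$ with the entries outside $B$ set to zero. We often use the Schur test: a matrix whose absolute row and column sums are at most $q$ has norm at most $q$ on $\ell_1$ and on $\ell_2$.

Let $\tau_S(X)=2^{-|S|}I_S\otimes\operatorname{tr}_SX$. This is the average of $QXQ$ over the Pauli strings $Q$ on $S$. Definition II.1 gives $\|O-\tau_uO\|\le\|O\|_{\rm Lip}$ for every site $u$, and telescoping gives
$$\|O-\tau_SO\|\le|S|\,\max_u\|O-\tau_uO\|. \tag{A.1}$$
In particular, $W_1(\rho,\sigma)\le n\|\rho-\sigma\|_1$.

### 1. Locality and quantum belief propagation

For $y\in[-2,2]^m$, let $\alpha_t(A)=e^{itH(y)}Ae^{-itH(y)}$. Let $A$ be supported in $S_j(r_0)$ and $X$ outside $S_j(r)$, both of norm at most one. The Lieb–Robinson bound [LR72], interpolated with the trivial bound, gives
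$$\|[\alpha_t(A),X]\|\le Ce^{\mu(C|t|-r)}\qquad\text{for every }\mu\in(0,1]. \tag{A.2}$$
Averaging over Pauli strings $X$ gives the same bound for $\|\alpha_t(A)-\tau_{S_j(r)^c}\alpha_t(A)\|$.

Derivatives in $y$ are given by Duhamel's formula, $\partial_k\alpha_t(A)=i\int_0^t[\alpha_s(P_k),\alpha_t(A)]\,ds$. Hence
$$\|\partial_k\alpha_t(A)\|\le C|t|\,e^{\mu(C|t|-d(j,k))},\qquad \|\partial_k\partial_l\alpha_t(A)\|\le Ct^2e^{\mu(C|t|-\frac14d(j,k)-\frac14d(j,l))}. \tag{A.3}$$
To see the second bound, note that the second derivative is a sum of integrals of double commutators of evolved operators based at $j,k,l$. Let $d^*$ be the diameter of this triple. If the two inner operators are based at distance at least $d^*/2$, apply (A.2) to their commutator. Otherwise the outer one is at distance at least $d^*/2$ from both, and (A.2) applies after the Jacobi identity.

We call an operator $X$ *localised at $j$* if $\|X\|\le C$ and $\|X-X^{[r]}\|\le Ce^{-cr}$ for all $r$, where $X^{[r]}=\tau_{S_j(r)^c}X$. Quantum belief propagation ([Has07]; see [ORSW23, Appendix C]) states that
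$$\partial_k\operatorname{tr}[\sigma(y)X]=-\beta\operatorname{Cov}_{\sigma(y)}(X,\widetilde P_k),\qquad \widetilde P_k=\int\kappa_\beta(t)\,\alpha_t(P_k)\,dt, \tag{A.4}$$
where $\kappa_\beta$ is a probability density with exponential tails. Taking $\mu$ small in (A.2) and (A.3), we see that $\widetilde P_k$ is localised at $k$ and that $\|\partial_l\widetilde P_k\|\le Ce^{-cd(k,l)}$.

### 2. The maximum entropy estimator

The function $\Psi(z)=\log\operatorname{tr}e^{-\beta H(z)}$ is convex on $\mathbb R^m$. Its gradient is $-\beta e(z)$, where $e_j(z)=\operatorname{tr}[\sigma(z)P_j]$. Let $F=\nabla^2\Psi$. With $v=z'-z$, the sum of the two relative entropies between $\sigma(z)$ and $\sigma(z')$ is
$$J(z,z')=\langle\nabla\Psi(z')-\nabla\Psi(z),v\rangle=\int_0^1\langle v,F(z+sv)v\rangle\,ds\ \ge\ \|\sigma(z)-\sigma(z')\|_1^2, \tag{A.5}$$
where the last step is Pinsker's inequality.

**Theorem A.1** ([JW26, Theorem 1.1]). *For every $\beta>0$ there is $\alpha=\alpha(\beta,D,r_0)>0$ such that $F(z)\succeq\alpha I$ for all $z\in[-1,1]^m$.*

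The following consequence is standard (cf. [AAKS21, JW26]).

**Lemma A.2.** *Local Pauli measurements on $N\ge C$ copies of $\sigma(x)$ yield $\tilde x\in\Phi$ with*
$$\alpha\,\mathbb E\|\tilde x-x\|_2^2\le\mathbb E\,J(x,\tilde x)\le Cn/N .$$

*Proof.* Split the $P_j$ into at most $C$ groups, each with disjoint supports, and share the copies among the groups. The empirical means $\hat e$ satisfy $\mathbb E\|\hat e-e(x)\|_2^2\le Cn/N$. Let $\tilde x$ minimise $\Psi(z)+\beta\langle z,\hat e\rangle$ over $\Phi$. First-order optimality gives $\langle\hat e-e(\tilde x),x-\tilde x\rangle\ge0$. Therefore
$$\alpha\|\tilde x-x\|_2^2\le J(x,\tilde x)\le\beta\langle e(x)-\hat e,\tilde x-x\rangle .$$
By Cauchy–Schwarz, $J(x,\tilde x)\le\beta^2\alpha^{-1}\|\hat e-e(x)\|_2^2$. ∎

## Appendix B: Continuity estimates for the $W_1$ distance

### 1. Response to a single coupling

**Lemma B.1.** *Assume Condition II.2 with $f$ non-increasing, and let $x\in\Phi$. Then $\|\partial_k\sigma(x)\|_1\le C$, and for all integers $r\ge0$,*
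$$\|\operatorname{tr}_{S_k(r)}\partial_k\sigma(x)\|_1\le a(r):=C\big(f(r/2)+e^{-cr}\big). \tag{B.1}$$
*Moreover, if $\|O-\tau_uO\|\le1$ for all $u$ and $O$ acts trivially on $S_k(\ell)$, then*
$$|\operatorname{tr}[O\,\partial_k\sigma(x)]|\le C\sum_{r\ge\ell}(r+1)^{D-1}a(r). \tag{B.2}$$

*Proof.* The first claim follows from (A.4). For (B.1), let $X$ be an observable of norm one supported outside $S_k(r)$. Write $\widetilde P_k$ as the sum of $\widetilde P_k^{[0]}$, the differences $\widetilde P_k^{[i]}-\widetilde P_k^{[i-1]}$ for $1\le i\le r/2$, and a remainder of norm at most $Ce^{-cr}$. By Condition II.2, the $i$-th term has covariance at most $C(2i+1)^De^{-ci}f(r/2)$ with $X$. Now sum over $i$ and use (A.4).

For (B.2), write $O=\tau_\Lambda O+\sum_{r\ge\ell}(\tau_{S_k(r)}O-\tau_{S_k(r+1)}O)$. The first term is a multiple of the identity and does not contribute. The $r$-th term acts trivially on $S_k(r)$, and by (A.1) its norm is at most $|S_k(r+1)\setminus S_k(r)|$. The claim follows from (B.1). ∎

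**Corollary B.2.** *If $f(r)=(1+r)^{-p}$ with $p>D$, then $W_1(\sigma(x),\sigma(x'))\le C\|x-x'\|_1$ for all $x,x'\in\Phi$.*

*Proof.* Let $\|O\|_{\rm Lip}\le1$, and write $O=(O-\tau_{p_k}O)+\tau_{p_k}O$. Lemma B.1 with $\ell=0$ gives $|\operatorname{tr}[O\,\partial_k\sigma]|\le C$ on $\Phi$. Integrate along the segment from $x$ to $x'$. ∎

### 2. A bound that allows for cancellations

Now let the family have correlation length $\xi$, so that $a(r)\le Ce^{-cr/\xi}$. Set $\ell=\lceil C_1\xi\log\xi\rceil$. We have
$$\ell^D\sum_{r\ge\ell}(r+1)^{D-1}e^{-cr/\xi}\le C\xi^{2D}e^{-c\ell/(2\xi)}\le1, \tag{B.3}$$
provided that the constant $C_1$ is large enough for the two values of $c$ with which (B.3) is used below.

Assume $\ell\le2L+1$. Partition $\Lambda$ into at most $2^Dn/\ell^D$ cubic blocks of side $\ell$, truncated at the boundary. Let $B^+$ be the union of the block $B$ with its at most $3^D-1$ neighbours. It contains every site within distance $\ell$ of $B$.

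Fix any $x^0\in\Phi$. Let $z^B$ agree with $z$ in $B^+$ and with $x^0$ elsewhere, and put $\Psi_B(z)=\Psi(z^B)$. With $\lambda=3^D+2$ and an arbitrary $T\in\mathbb R^m$, define
$$\Gamma_{T,B}(z)=\sum_{\text{blocks }B'\subset B^+}\Big[\Psi_B\big(T+\lambda(z-T)_{B'}\big)+\Psi_B\big(T-\lambda(z-T)_{B'}\big)-2\Psi_B(T)\Big],$$
$$\Gamma_T(z)=\|z-T\|_2^2+\sum_B\Gamma_{T,B}(z).$$
Each square bracket is a non-negative convex function of $z$.

**Proposition B.3.** *For all $x,x'\in\Phi$ and all $T\in\mathbb R^m$, whether or not $T$ lies in $\Phi$,*
$$W_1(\sigma(x),\sigma(x'))^2\le C\,n\,\ell^D\big(\Gamma_T(x)+\Gamma_T(x')\big).$$

*Proof.* We change $x$ into $x'$ one block at a time. All intermediate points lie in $\Phi$, because $\Phi$ is a box. Let $z,z'$ be the points just before and just after block $B$ is changed, and let $v=z'-z=(x'-x)_B$.

*Step 1: reduction to relative entropy.* Let $\|O\|_{\rm Lip}\le1$. By (A.1), $O-\tau_{B^+}O$ has norm at most $(3\ell)^D$. The observable $\tau_{B^+}O$ satisfies the hypotheses of (B.2) for every index $k$ in $B$. Integrating (B.2) from $z$ to $z'$, and using (B.3) and (A.5), we get
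$$W_1(\sigma(z),\sigma(z'))\le(3\ell)^D\sqrt{J(z,z')}+C\|v\|_1. \tag{B.4}$$

*Step 2: localisation.* By (A.4), $F_{jk}=\beta^2\operatorname{Cov}_\sigma(P_j,\widetilde P_k)$. Let $j,k$ lie in $B$, and let $l$ lie at distance $r>\ell$ from $B$. In $\partial_lF_{jk}$ the derivative falls either on $\widetilde P_k$ or on the state. The first contribution is at most $Ce^{-cr}$. For the second, each of $P_j$, $\widetilde P_k$ and $\{P_j,\widetilde P_k\}$ is within $Ce^{-cr}$ of a bounded observable supported outside $S_l(\lfloor r/3\rfloor)$, so (B.1) applies. Hence $|\partial_lF_{jk}|\le Ce^{-cr/\xi}$ on $\Phi$.

Summing over $l$ outside $B^+$ with (B.3) gives $|F_{jk}(y)-F_{jk}(y^B)|\le C\ell^{-D}$ for all $y\in\Phi$. By (A.5),
$$J(z,z')\le J(z^B,z'^B)+C\ell^{-D}\|v\|_1^2\le J(z^B,z'^B)+C\|v\|_2^2. \tag{B.5}$$

*Step 3: convexity.* The function $\psi(w)=\Psi_B(T+w)-\Psi_B(T)-\langle\nabla\Psi_B(T),w\rangle$ is convex and non-negative, and $\psi(0)=0$. With $w=(z-T)_{B^+}$ and $w'=(z'-T)_{B^+}$, the tangent inequality gives
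$$J(z^B,z'^B)=\langle\nabla\psi(w'),w'-w\rangle+\langle\nabla\psi(w),w-w'\rangle\le\psi(2w'-w)+\psi(2w-w').$$
Each of $2w'-w$ and $2w-w'$ is a sum of at most $\lambda$ vectors $u_i$ of the form $\pm(x-T)_{B'}$ or $\pm(x'-T)_{B'}$, with $B'\subset B^+$. By convexity, $\psi(\sum_iu_i)\le\lambda^{-1}\sum_i\psi(\lambda u_i)$. Moreover, $\psi(\lambda u_i)\le\psi(\lambda u_i)+\psi(-\lambda u_i)$, and the right side is one of the brackets in $\Gamma_{T,B}(x)$ or $\Gamma_{T,B}(x')$. Thus
$$J(z^B,z'^B)\le2\big(\Gamma_{T,B}(x)+\Gamma_{T,B}(x')\big). \tag{B.6}$$

Finally, we sum (B.4) over the blocks and apply Cauchy–Schwarz, (B.5) and (B.6):
$$W_1(\sigma(x),\sigma(x'))^2\le C\ell^{2D}\frac n{\ell^D}\Big(\sum_B\big(\Gamma_{T,B}(x)+\Gamma_{T,B}(x')\big)+\|x-x'\|_2^2\Big)+Cn\|x-x'\|_2^2 .$$
Since $\|x-x'\|_2^2\le2\|x-T\|_2^2+2\|x'-T\|_2^2$, the claim follows. ∎

## Appendix C: Gibbs state tomography

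It remains to produce from the data a vector $T$ for which $\Gamma_T(x)$ is small. Sections 1–3 of this appendix do not use decay of correlations.

### 1. Observables dual to the couplings

**Lemma C.1.** *There are observables $Y_j(y)$, for $j\in[m]$ and $y\in[-2,2]^m$, with the following properties.*

*(a) $Y_j(y)$ is localised at $j$, and*
$$\|\partial_kY_j\|\le Ce^{-cd(j,k)},\qquad \|\partial_k\partial_lY_j\|\le Ce^{-cd(j,k)-cd(j,l)}.$$

*(b) $\operatorname{tr}[\sigma(y)Y_j(y)]=0$, and $|\operatorname{tr}[\sigma(y)Y_j(y)Y_k(y')]|\le Ce^{-cd(j,k)}$ for all $y,y'\in[-2,2]^m$.*

*(c) $\operatorname{tr}[Y_j(y)\,\partial_k\sigma(y)]=\delta_{jk}+G_{jk}(y)$, where all absolute row and column sums of $G(y)$ are at most $1/16$.*

*Proof.* Write $\sigma=\sigma(y)$. Let $\gamma$ be the centred Gaussian density of standard deviation $\varsigma\le1$, a constant to be fixed below. For an operator $A$, set
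$$\bar A=\int\gamma(t)\,\alpha_t(A)\,dt,\qquad A^\pm=\sigma^{\pm1/2}\bar A\,\sigma^{\mp1/2}=\int\gamma(t\mp i\beta/2)\,\alpha_t(A)\,dt.$$
The last equality is a contour shift, and $|\gamma(t\mp i\beta/2)|=e^{\beta^2/(8\varsigma^2)}\gamma(t)$. We also need the probability density $\nu(t)=\frac\pi{2\beta}\cosh^{-2}(\pi t/\beta)$, for which
$$\int\nu(t)e^{i\omega t}dt=\frac{\beta\omega/2}{\sinh(\beta\omega/2)}.$$
Let $Q$ be uniformly distributed over the Pauli strings on $S=S_j(r_0)$, including the identity, and let $U=QP_j$. Define
$$K=U^+Q^+-Q^-U^+,\qquad \widetilde Y_j=\frac1\beta\,\mathbb E_Q\int\nu(t)\,\alpha_t(K)\,dt,\qquad Y_j=\frac{\widetilde Y_j+\widetilde Y_j^\dagger}2 .$$
Since $\sigma Q^-=Q^+\sigma$, every operator $X$ satisfies
$$\operatorname{tr}[\sigma KX]=\operatorname{tr}\big[\sigma U^+[Q^+,X]\big]. \tag{C.1}$$

*Proof of (c).* Put $V=P_k-e_k(y)I$. Then $\partial_k\sigma=-\beta\int_0^1\sigma^sV\sigma^{1-s}ds$. In an eigenbasis of $H(y)$, an entry of this integral with Bohr frequency $\omega$ is $\frac{\sinh(\beta\omega/2)}{\beta\omega/2}$ times the corresponding entry of $\sigma^{1/2}V\sigma^{1/2}$. Therefore
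$$\int\nu(t)\,\alpha_{-t}(\partial_k\sigma)\,dt=-\beta\,\sigma^{1/2}V\sigma^{1/2}.$$
Applying (C.1) with $X=\sigma^{1/2}V\sigma^{-1/2}$, we obtain
$$\operatorname{tr}[Y_j\,\partial_k\sigma]=\operatorname{Re}\,\mathbb E_Q\operatorname{tr}\big[\sigma\,\bar U\,[P_k,\bar Q]\big]. \tag{C.2}$$
Without the filters, the operator being averaged gives
$$\mathbb E_Q\,QP_j[P_k,Q]=\tau_S(P_jP_k)-\tau_S(P_j)P_k=\delta_{jk}I.$$
Indeed, $\tau_S(P_j)=0$, and $\tau_S(P_jP_k)$ vanishes unless $P_k$ agrees with $P_j$ on $S$. In that case $p_j\in\operatorname{supp}P_k$, so $P_k$ is supported in $S$ and $k=j$.

For $A\in\{U,Q\}$ we have $\|\bar A-A\|\le\varsigma\|[H(y),A]\|\le C\varsigma$. Hence $|G_{jk}|\le C\varsigma$. By (C.2) and (A.2) we also have $|G_{jk}|\le Ce^{-cd(j,k)}$. The constants in both bounds are independent of $\varsigma\le1$, so $|G_{jk}|\le C\sqrt\varsigma\,e^{-cd(j,k)/2}$. A sufficiently small constant $\varsigma$ gives (c), and we fix it from now on.

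*Proof of (a).* The operator $\widetilde Y_j$ is a sum of at most $C$ terms of the form
$$\iint\varphi(t,t')\,\alpha_t(A)\,\alpha_{t'}(A')\,dt\,dt'.$$
Here $A,A'$ are Pauli strings on $S$, and the kernel $\varphi$ is independent of $y$ and satisfies $|\varphi(t,t')|\le Ce^{-c|t|-c|t'|}$. The claims follow, for $\widetilde Y_j$ and hence for $Y_j$, from the product rule and from (A.2) and (A.3) with $\mu$ small.

*Proof of (b).* Since $\sigma$ is invariant under $\alpha_t$, (C.1) gives
$$\operatorname{tr}[\sigma\,\alpha_t(K)X]=\operatorname{tr}\big[\sigma\,\alpha_t(U^+)\,[\alpha_t(Q^+),X]\big].$$
The choice $X=I$ proves the first claim. For the second, we may assume $d(j,k)\ge3$. Take $X=Y_k(y')^{[r]}$ with $r=\lfloor d(j,k)/3\rfloor$. This observable is supported outside $S_j(r)$ and is within $Ce^{-cr}$ of $Y_k(y')$. By (A.2), $|\operatorname{tr}[\sigma\widetilde Y_jX]|\le Ce^{-cr}$. Since $\widetilde Y_j$ is localised at $j$, we also have
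$$|\operatorname{tr}[\sigma\widetilde Y_j^\dagger X]|=|\operatorname{tr}[\sigma X\widetilde Y_j]|\le|\operatorname{tr}[\sigma\widetilde Y_jX]|+\|[X,\widetilde Y_j]\|\le Ce^{-cr}.\qquad∎$$

From now on $x$ is the true parameter, $G=G(x)$, and $g_j(y)=\operatorname{tr}[\sigma(x)Y_j(y)]$. By (b), $g(x)=0$. Differentiating the first identity in (b) and using (c) gives $\partial_kg_j(x)=-\delta_{jk}-G_{jk}$. With $u=y-x$, Taylor's theorem and (a) bound the $j$-th second-order remainder by $C\sum_ke^{-cd(j,k)}u_k^2$. Hence there is a constant $C_*\ge1$ such that
$$g(y)=-(I+G)u+R,\qquad\|R\|_1\le C_*\|u\|_2^2,\qquad\|R\|_2\le C_*\big\|(u_k^2)_k\big\|_2 . \tag{C.3}$$
Also by (a), the numbers $\eta_j=\|Y_j(y)-Y_j(x)\|$ satisfy $\|\eta\|_2\le C\|u\|_2$.

### 2. Measuring all the observables on one copy

Let $b=\lceil C_2\log\ell\rceil$, with $C_2$ so large that $e^{-cb}\le\ell^{-D}$ for the localisation rate $c$ of Lemma C.1(a). We avoid any truncation bias by choosing the truncation radius at random, as in [RG15].

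**Lemma C.2.** *Given $y\in[-2,2]^m$, a measurement of one copy of $\sigma(x)$ yields a random vector $\hat g$ such that $\mathbb E\hat g=g(y)$, $\|\hat g\|_\infty\le Cb^D$, and*
$$|\operatorname{Cov}(\hat g_j,\hat g_k)|\le Cb^D\big(e^{-cd(j,k)}+\ell^{-D}+\eta_j\eta_k\big). \tag{C.4}$$

*Proof.* Let $Y_{j,0}=Y_j(y)^{[b]}$, and for $i\ge1$ let $Y_{j,i}=Y_j(y)^{[2^ib]}-Y_j(y)^{[2^{i-1}b]}$. For each $i$, colour the indices with $\chi_i\le C(2^ib)^D$ colours, so that indices of the same colour have disjoint balls $S_j(2^ib)$.

Choose a level $i\ge0$ with probability $2^{-i-1}$, and then a uniformly random colour. Measure the observables $Y_{j,i}$ of that colour, which commute. For these indices let $\hat g_j$ be $2^{i+1}\chi_i$ times the outcome, and for the others let $\hat g_j=0$.

Since $\sum_iY_{j,i}=Y_j(y)$, we have $\mathbb E\hat g=g(y)$. Since $\|Y_{j,i}\|\le Ce^{-c2^{i-1}b}$ for $i\ge1$, we have $\|\hat g\|_\infty\le Cb^D$ and
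$$|\mathbb E\hat g_j\hat g_k|\le\sum_i2^{i+1}\chi_i\,|\operatorname{tr}[\sigma(x)Y_{j,i}Y_{k,i}]|\le Cb^D\Big(|\operatorname{tr}[\sigma(x)Y_j(y)Y_k(y)]|+\ell^{-D}\Big).$$
Up to an operator of norm at most $\eta_j\eta_k$, the product $Y_j(y)Y_k(y)$ equals
$$Y_j(x)Y_k(y)+Y_j(y)Y_k(x)-Y_j(x)Y_k(x).$$
By Lemma C.1(b) and complex conjugation, each of these three terms has expectation at most $Ce^{-cd(j,k)}$ in modulus. Finally, $|g_j(y)g_k(y)|\le\eta_j\eta_k$. ∎

### 3. A nearly unbiased estimator

Let $N=2^s$ and $\theta=1/(16C_*)$. The following procedure uses at most $3N$ copies.

1. Obtain $\tilde x$ from $N$ copies by Lemma A.2, and set $T^0=\tilde x$.
2. For $t=1,\dots,s$, clip each coordinate of $T^{t-1}$ to the interval $[\tilde x_j-\theta,\tilde x_j+\theta]$, and call the result $y^t\in[-2,2]^m$. Apply Lemma C.2 at $y^t$ to $2^t$ fresh copies. Let $T^t$ be $y^t$ plus the mean of the outcomes.
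3. Return $T=T^s$.

**Proposition C.3.** *There is a constant $C_3$ such that, if $N\ge C_3\ell^Db^D$, then $\mathbb E\,\Gamma_T(x)\le Cnb^D/N$.*

*Proof.* Put $u^t=y^t-x$ and $h=\tilde x-x$. Let $\zeta^t$ be the mean of $\hat g-g(y^t)$ over round $t$. By (C.3),
$$T^t-x=-Gu^t+R^t+\zeta^t. \tag{C.5}$$

*Step 1: size of the error.* We have $|u^t_k|\le\theta+|h_k|\le3$, and so $(u_k^t)^2\le\theta|u_k^t|+3|h_k|$. By (C.3), $\|R^t\|_2\le\frac1{16}\|u^t\|_2+C\|h\|_2$. Since $y^t_k$ lies between $T^{t-1}_k$ and $\tilde x_k$, we also have $\|u^t\|_2\le\|T^{t-1}-x\|_2+\|h\|_2$. Consequently
$$\|T^t-x\|_2\le\tfrac18\|T^{t-1}-x\|_2+C\|h\|_2+\|\zeta^t\|_2 .$$
Lemmas A.2 and C.2 give $\mathbb E\|h\|_2^2\le Cn2^{-s}$ and $\mathbb E\|\zeta^t\|_2^2\le Cnb^D2^{-t}$. By Minkowski's inequality and induction on $t$,
$$\mathbb E\|T^t-x\|_2^2\le Cnb^D2^{-t},\qquad\mathbb E\|u^t\|_2^2\le Cnb^D2^{-t}. \tag{C.6}$$
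This bounds the term $\|x-T\|_2^2$ of $\Gamma_T(x)$.

*Step 2: a martingale and a small remainder.* Since $(|a|-\theta)_+\le a^2/\theta$ for real $a$, the clipping error satisfies $\|y^t-T^{t-1}\|_1\le\theta^{-1}\|T^{t-1}-\tilde x\|_2^2$. Unrolling (C.5) gives $T-x=M+\varrho$, where
$$M=\sum_{t=1}^s(-G)^{s-t}\zeta^t,\qquad\varrho=(-G)^sh+\sum_{t=1}^s(-G)^{s-t}\big(R^t-G(y^t-T^{t-1})\big).$$
By (C.3) and (C.6),
$$\mathbb E\|\varrho\|_1\le Cn16^{-s}+Cnb^D\sum_{t=1}^s16^{t-s}2^{-t}\le Cnb^D/N. \tag{C.7}$$
The matrix $G$ is deterministic, so $M$ is a sum of martingale differences, one for each copy.

The function $\Psi_B$ depends only on the coordinates in $B^+$ and is $\beta$-Lipschitz in $\ell_1$. Replacing $T$ by $x+M$ therefore changes $\sum_B\Gamma_{T,B}(x)$ by at most $C\|\varrho\|_1$, which (C.7) controls. After this replacement, the bracket indexed by $(B,B')$ is
$$\Psi_B(x+A_+M)+\Psi_B(x+A_-M)-2\Psi_B(x+M),\qquad A_\pm v:=v\pm\lambda v_{B'} .$$
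Jensen's inequality gives $\mathbb E\Psi_B(x+M)\ge\Psi_B(x)$. It therefore suffices to prove that
$$\sum_{B}\sum_{B'\subset B^+}\sum_\pm\big(\mathbb E\,\Psi_B(x+A_\pm M)-\Psi_B(x)\big)\le Cnb^D/N. \tag{C.8}$$

*Step 3: adding the copies one at a time.* We apply the Golden–Thompson inequality copy by copy, in the spirit of [AW02]. Fix $B,B'$ and a sign. The martingale difference of a copy in round $t$ adds to $\beta H$, in the definition of $\Psi_B$, the operator
$$V=2^{-t}\sum_j\big(\hat g_j-g_j(y^t)\big)O_j,\qquad O_j=\beta\sum_{i\text{ in }B^+}(A_\pm)_{ii}\big((-G)^{s-t}\big)_{ij}P_i .$$
Thus $\|O_j\|\le Cq_j$, where $q_j=\sum_{i\text{ in }B^+}|(G^{s-t})_{ij}|$. With $\vartheta=16^{t-s}$, Lemma C.1(c) gives
$$\max_jq_j\le\vartheta,\qquad\sum_jq_j\le C\ell^D\vartheta,\qquad\sum_Bq_j\le3^D\vartheta. \tag{C.9}$$
In particular, $\|V\|\le C\ell^Db^D2^{-t}\vartheta\le C\ell^Db^D/N\le1$ if $C_3$ is large.

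Let $\rho$ be the Gibbs state associated with $\Psi_B$ just before this increment. It is determined by the earlier outcomes. By Golden–Thompson, the increment raises $\Psi_B$ by at most
$$\log\operatorname{tr}[\rho\,e^{-V}]\le-\operatorname{tr}[\rho V]+\operatorname{tr}[\rho V^2].$$
Given the earlier outcomes, the first term has mean zero. By (C.4) and Cauchy–Schwarz, the second has conditional mean at most
$$C4^{-t}b^D\Big(\sum_jq_j^2+\ell^{-D}\Big(\sum_jq_j\Big)^2+\sum_jq_j\sum_kq_k\eta_k^2\Big)\le C4^{-t}b^D\ell^D\vartheta\Big(\vartheta+\sum_kq_k\eta_k^2\Big).$$

We now sum over the $2^t$ copies of the round, and over $B$, $B'$ and the sign. By (C.9), (C.6) and $\ell^Db^D\le2^s$, round $t$ contributes to (C.8) at most
$$C2^{-t}b^D\vartheta^2\big(n+\ell^D\,\mathbb E\|u^t\|_2^2\big)\le Cnb^D\,2^{-t}\vartheta^2\,2^{s-t}=\frac{Cnb^D}N\,64^{t-s}.$$
Summing over $t$ proves (C.8). ∎

### 4. Proofs of Theorems II.3 and II.4

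It suffices to achieve $\mathbb E\,W_1^2\le(\varepsilon n)^2/36$. A single run is then within $\varepsilon n/3$ of $\sigma(x)$ with probability at least $3/4$. We repeat it $\mathcal O(\log\delta^{-1})$ times and return an estimate that is within $2\varepsilon n/3$ of more than half of the estimates. With probability at least $1-\delta$, more than half of the runs are accurate. In that case such an estimate exists, and it is within $\varepsilon n$ of $\sigma(x)$.

*Proof of Theorem II.3.* By Lemma A.2 and (A.5),
$$\mathbb E\,W_1(\sigma(x),\sigma(\tilde x))^2\le n^2\,\mathbb E\,J(x,\tilde x)\le Cn^3/N .$$
So $\mathcal O(n\varepsilon^{-2})$ copies per run always suffice. This also settles the case $\ell>2L+1$, in which $n\le\ell^D$.

Otherwise, compute $T$ as in Section 3 and let $\hat x$ minimise $\Gamma_T$ over $\Phi$. Then $\Gamma_T(\hat x)\le\Gamma_T(x)$, and Propositions B.3 and C.3 give
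$$\mathbb E\,W_1(\sigma(x),\sigma(\hat x))^2\le Cn\ell^D\,\mathbb E\,\Gamma_T(x)\le Cn^2\ell^Db^D/N .$$
Since $\ell^Db^D=\mathcal O(\xi^D\log^{2D}\xi)$, a power of two $N$ of order $\ell^Db^D\varepsilon^{-2}$ proves the theorem. ∎

*Proof of Theorem II.4.* By Corollary B.2 and Lemma A.2,
$$\mathbb E\,W_1(\sigma(x),\sigma(\tilde x))^2\le Cm\,\mathbb E\|\tilde x-x\|_2^2\le Cn^2/N.\qquad∎$$

## Appendix D: The lower bound

In this appendix, constants depend only on $D\ge2$. We identify diagonal states with distributions of $\pm1$ spins.

### 1. A lattice model with many distant phases

Let $k$ be a large integer. Set $w=1$ if $D\ge3$ and $w=k+1$ if $D=2$, and let $R=w2^k$. Each point $u\in\{0,\dots,R-1\}^D$ carries spins $s_u^a$ and $z_u^a$, for $a\in\mathbb Z/D\mathbb Z$. Since $2D\le2^D$, these spins fit in a cell of side 2, and the model fits in a cube of side $2R$.

We use two kinds of *patches*:
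$$A_i^a=\{s_u^a:\lfloor u_a/w\rfloor=i\}\quad(0\le i<2^k),\qquad B_t^a=\{z_u^a:\lfloor u_{a+1}/(3k^2)\rfloor=t\}\quad(0\le t<k).$$
For large $k$, every patch is a box of dimension at least two, all of whose sides have at least $k+1$ sites. When $w=1$, we view $A^a_i$ as a box of dimension $D-1$.

Fix a Gray code, that is, a list $\emptyset=E_0,E_1,\dots,E_{2^k-1}$ of all subsets of $\{0,\dots,k-1\}$ in which $E_i$ and $E_{i+1}$ differ in a single element $t(i)$. The model has two kinds of *checks*:

- the product of any two neighbouring spins in the same patch;
- for each $a$ and each $i<2^k-1$, a *link* made of $k$ products $s_u^a\,s^a_{u+e_a}\,z_u^a$. Here $u_a=w(i+1)-1$ and $u_{a+1}=3k^2t(i)+3kj$ with $0\le j<k$, and the other coordinates of $u$ are zero.

Let $\pi$ be the distribution proportional to $\exp(\beta\sum\text{checks})$.

A configuration satisfies all checks exactly when it is constant on each patch and
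$$s(A_i^a)=s(A_0^a)\prod_{t\in E_i}z(B_t^a)\qquad\text{for all }a,i .$$
Let $\mathcal C$ be the group formed by the $s$-parts of these configurations. The law of $s$ under $\pi$ is invariant under multiplication by $\mathcal C$. A non-zero affine function on $\mathbb F_2^k$ is non-zero on at least half of the points. Hence distinct elements of $\mathcal C$ are at Hamming distance $d_H\ge R^D/2$.

**Lemma D.1.** *If $\beta\ge\beta_0(D)$, then $\mathbb E_\pi\,d_H(s,\mathcal C)\le R^D/8$.*

*Proof.* We use the coupling of [ES88]. Given the spins, mark each satisfied check independently with probability $p=1-e^{-2\beta}$. The probability of a marked set $\omega$ is proportional to $(p/(1-p))^{|\omega|}$ times the number of configurations that satisfy $\omega$. Adding a check at most halves this number. So each check is marked with conditional probability at least $p/(2-p)=\tanh\beta$, given the other marks.

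We can therefore couple $\pi$ with a set of *open* checks, all of them satisfied, such that each check is closed independently with probability $q=1-\tanh\beta$. View the two-spin checks as the edges of their patch. Call a site *good* if its open cluster has diameter at least $k$. This depends only on the edges within distance $k$ of the site.

A *cutset* is the set of edges between two non-empty connected sets that partition a patch. We need two facts.

(i) *At most $C^j$ cutsets with $j$ edges contain a given edge.* Call two edges adjacent if they lie on a common unit square. It suffices to show that cutsets are connected in this sense, which follows as in [Tim13]. A component of a cutset meets every unit square in an even number of edges. The squares generate the cycle space, so the component is itself the edge boundary of a set of sites. Since both sides of the cutset are connected, the component is the whole cutset.

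(ii) *If a cutset has $j<k$ edges, then one of its sides has diameter less than $j$.* A side of diameter at least $j$ meets $j+1$ parallel coordinate hyperplanes of the patch. One of them contains no edge of the cutset, and so lies entirely in that side. If both sides contained a hyperplane, the two hyperplanes would be disjoint, hence parallel. They would then be joined by more than $k$ disjoint lines, each crossing the cutset, which is impossible.

Let $\mathcal E_1$ be the event that no patch has a closed cutset with $k$ or more edges. By (i), for small $q$,
$$\mathbb P(\mathcal E_1^c)\le CR^D\sum_{j\ge k}(Cq)^j\le(C'q)^k .$$
A cluster is separated by a closed cutset from any connected set disjoint from it: take as one side the component of the cluster's complement that contains the set. By (ii), on $\mathcal E_1$ all good sites of a patch lie in one cluster, and so carry the same spin.

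The cluster of a site $u$ that is not good misses some hyperplane of the patch, and this hyperplane has diameter at least $k$. By (ii), the closed cutset between them either has at least $k$ edges, or has $j<k$ edges and lies within distance $j$ of $u$. Hence
$$\mathbb P(u\text{ is not good})\le\mathbb P(\mathcal E_1^c)+\sum_{j\ge1}C(2j+1)^D(Cq)^j\le C''q .$$

Let $\mathcal E_2$ be the event that every link contains an open check whose three sites are good. The $k$ checks of a link are spaced $3k$ apart, so they have this property independently. Thus $\mathbb P(\mathcal E_2^c)\le D2^k(Cq)^k$.

On $\mathcal E_1\cap\mathcal E_2$, the spins of the good sites assign a value to each patch, and these values satisfy all links. So $s$ agrees with an element of $\mathcal C$ on all good sites. Altogether, $\mathbb E\,d_H(s,\mathcal C)\le CqR^D$ for small $q$, which proves the lemma. ∎

### 2. An exponentially large packing

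Let $M=2^{kD}=(R/w)^D$. For $\mathbf i\in\{0,\dots,2^k-1\}^D$, $\theta\in\{\pm1\}^M$ and $0<\kappa\le1$, define
$$X_{\mathbf i}(s)=w^{-D}\sum_{u:\,\lfloor u/w\rfloor=\mathbf i}\ \prod_as_u^a,\qquad V_\theta=\frac1{\sqrt M}\sum_{\mathbf i}\theta_{\mathbf i}X_{\mathbf i},\qquad\pi_\theta\propto\pi\,e^{\kappa V_\theta}.$$
Each $\pi_\theta$ is a Gibbs state at inverse temperature $\beta\ge1$ with couplings in $[-1,1]$. Its Pauli strings are the checks and the products $\prod_as_u^a$. These strings are distinct, and their supports have diameter at most 3.

**Lemma D.2.** *There are $\kappa_0,c>0$ such that, for $\beta\ge\beta_0$ and all large $k$, some set $\Theta\subset\{\pm1\}^M$ with $|\Theta|\ge e^{cM}$ has the following property. For all $\kappa\le\kappa_0$ and all distinct $\theta,\theta'\in\Theta$,*
$$D(\pi_\theta\|\pi)\le C\kappa^2,\qquad W_1(\pi_\theta,\pi_{\theta'})\ge\kappa R^D/96 .$$

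*Proof.* For $y\in\mathcal C$ we have $X_{\mathbf i}(ys)=\chi_{\mathbf i}(y)X_{\mathbf i}(s)$, where the $\chi_{\mathbf i}(y)=\prod_ay(A^a_{i_a})$ are distinct non-trivial characters of $\mathcal C$. In particular, $\mathbb E_\pi V_\theta=0$.

Since $|X_{\mathbf i}|\le1$, a uniformly random $\theta$ satisfies $\mathbb E_\theta\mathbb E_\pi e^{2|V_\theta|}\le2e^2$. Hence the set $\Theta_0$ of those $\theta$ with $\mathbb E_\pi e^{2|V_\theta|}\le4e^2$ contains at least half of all sign vectors. For $\theta\in\Theta_0$, Taylor expansion gives $1\le\mathbb E_\pi e^{\kappa V_\theta}\le1+C\kappa^2$, and then
$$\|\pi_\theta-(1+\kappa V_\theta)\pi\|_1\le C\kappa^2,\qquad D(\pi_\theta\|\pi)\le\kappa\,\mathbb E_\pi\big[V_\theta(e^{\kappa V_\theta}-1)\big]\le C\kappa^2. \tag{D.1}$$

Next we construct test observables. Let $r=R^D/4$. For $\varphi:\mathcal C\to[-1,1]$, put
$$O_\varphi(s)=\sum_{y\in\mathcal C}\varphi(y)\,\big(r-d_H(s,y)\big)_+ .$$
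Elements of $\mathcal C$ are at least $2r$ apart. So at most one term is non-zero, and flipping one spin changes $O_\varphi$ by at most 1. Hence $\|O_\varphi\|\le r$ and $\|O_\varphi\|_{\rm Lip}\le1$.

Let $|s|$ be the number of negative $s$-spins. By the invariance of $\pi$,
$$\mathbb E_\pi[O_\varphi X_{\mathbf i}]=r\,\mu_{\mathbf i}\,\mathbb E_{y\in\mathcal C}[\varphi(y)\chi_{\mathbf i}(y)],\qquad\mu_{\mathbf i}:=|\mathcal C|\ \mathbb E_\pi\big[(1-|s|/r)_+X_{\mathbf i}(s)\big].$$
By Lemma D.1,
$$|\mathcal C|\,\mathbb E_\pi(1-|s|/r)_+=\mathbb E_\pi\big(1-d_H(s,\mathcal C)/r\big)_+\in[\tfrac12,1].$$
Moreover, $\sum_{\mathbf i}X_{\mathbf i}(s)\ge w^{-D}(R^D-2|s|)\ge M/2$ whenever $|s|\le r$. It follows that $|\mu_{\mathbf i}|\le1$ and $\sum_{\mathbf i}\mu_{\mathbf i}\ge M/4$.

Optimising over $\varphi$ and using (D.1), we find that for $\theta,\theta'\in\Theta_0$,
$$W_1(\pi_\theta,\pi_{\theta'})\ge r\big(\kappa\,h(\theta-\theta')-C\kappa^2\big),\qquad h(v):=\mathbb E_{y\in\mathcal C}\Big|\frac1{\sqrt M}\sum_{\mathbf i}v_{\mathbf i}\mu_{\mathbf i}\chi_{\mathbf i}(y)\Big|. \tag{D.2}$$
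The function $h$ is a seminorm, and $h(v)\le\|v\|_2/\sqrt M$ by orthogonality of characters. For fixed $\theta'$ and uniform $\theta$, symmetry and Khintchine's inequality give
$$\mathbb E\,h(\theta-\theta')\ge\mathbb E\,h(\theta)\ge\frac{\|\mu\|_2}{\sqrt{2M}}\ge\frac16 .$$

Talagrand's inequality [Led01] states that a convex, Euclidean 1-Lipschitz function of independent signs deviates from its mean by at least $a$ with probability at most $Ce^{-ca^2}$. Therefore $\mathbb P\big(h(\theta-\theta')\le\frac1{12}\big)\le Ce^{-cM}$. A greedy selection in $\Theta_0$ now yields at least $e^{cM}/(2C)$ points whose pairwise $h$-distances exceed $\frac1{12}$. For small $\kappa$, the right side of (D.2) is then at least $r\kappa/24$. ∎

### 3. Proof of Theorem II.6

Choose the largest $k$ with $2R\le\min\{\xi,2L+1\}$. If $\xi_0$ is large, then so is $k$. We have $M\ge c\mathsf V$ for $D\ge3$, and $M\ge c\mathsf V/\log^2\mathsf V$ for $D=2$.

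Place $K\ge n/(4R)^D$ disjoint cubes of side $2R$ in $\Lambda$, each carrying the Pauli strings above. For every $x\in[-1,1]^m$, the state $\sigma(x)$ is a product over the cubes and the remaining sites. Covariances therefore vanish at distances of $\xi$ or more, and they never exceed $\|X_A\|\|X_B\|$. So Condition II.2 holds with $f(r)=e^{-r/\xi}$ and $C_0=e$.

Set $\kappa=400\cdot4^D\varepsilon$, which is at most $\kappa_0$ if $\varepsilon_0$ is small. Give the cubes independent uniform labels $\theta^1,\dots,\theta^K\in\Theta$, and let $\sigma$ be the Gibbs state with marginal $\pi_{\theta^i}$ on cube $i$. From the output $\hat\sigma$ of the algorithm, guess each label by choosing the $\pi_\theta$ that is closest in $W_1$ to the marginal of $\hat\sigma$ on that cube.

A sum of 1-Lipschitz observables on disjoint cubes is 1-Lipschitz. Hence $W_1(\hat\sigma,\sigma)$ is at least the sum of the distances between the marginals. By Lemma D.2, each wrong guess contributes at least $\kappa R^D/192$ to this sum.

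The states are diagonal, so any measurement of $N$ copies can be simulated from $N$ classical samples. The cubes are independent, so by Lemma D.2 the mutual information between these samples and $\theta^i$ is at most $CN\kappa^2$.

Suppose that $N\le c'M/\kappa^2$ for a sufficiently small constant $c'$. By Fano's inequality, each guess is then wrong with probability at least $3/4$. By Markov's inequality, at least half of the guesses are wrong with probability at least $1/2$. In that event,
$$W_1(\hat\sigma,\sigma)\ge\frac{K\kappa R^D}{384}\ge\frac{\kappa\,n}{384\cdot4^D}>\varepsilon n .$$
This contradicts the assumed success probability of $2/3$. Hence $N\ge cM\varepsilon^{-2}$. ∎
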